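\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xh}{\widehat{x}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}

\title{Sharp sampling thresholds for smooth signals on arbitrary graphs\\ under partial linear measurements}
\author{Claude}
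\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex $t$ of a weighted graph with Laplacian $L$ carries an unknown vector $x_t\in\R^n$, seen only through a random and typically rank-deficient matrix $C_t$. How well all smooth signals can be recovered is governed by the smallest eigenvalue of $C^\top C+\mu L\otimes I_n$, where $C=\diag(C_1,\dots,C_T)$. We determine the distribution function of this eigenvalue on every graph, for all $n$, $\mu$ and vertex-dependent sampling rates, up to universal constant factors in the eigenvalue, the rates and the probability. The answer is a coupon-collector sum over disjoint vertex sets, selected by a deterministic eigenvalue condition. The upper bound needs only independence, boundedness and a lower bound on $\E[C_t^\top C_t]$. It is matched for sampled coordinates and for Erd\H{o}s--R\'enyi pairwise comparisons. We deduce the sampling threshold for uniform weak consistency on any sequence of graphs, and optimal error rates on vertex-transitive graphs and on the path. The last case answers a question of Tyagi. For $n=1$ the result is a two-sided Lifshitz-tail estimate for the ground state of the Bernoulli--Anderson model, with no assumption on the geometry.
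\end{abstract}

\section{Introduction}
Let $G=([T],\mathcal E)$ be a connected undirected graph with edge weights $a_{st}>0$ and Laplacian $L$. Every vertex $t$ carries an unknown vector $x_t\in\R^n$, and the data are
\begin{equation}\label{eq:model}
y_t=C_tx_t+\eta_t,\qquad t\in[T].
\end{equation}
The known matrix $C_t$ may have a single row, or vanish, so $y_t$ alone says little about $x_t$. Stack the vectors into $x,y,\eta$, put $C=\diag(C_1,\dots,C_T)$, and let $M$ satisfy $M^\top M=L\otimes I_n$. Information can be shared between vertices if
\begin{equation}\label{eq:smooth}
\norm{Mx}^2=\sum_{\{s,t\}\in\mathcal E}a_{st}\norm{x_s-x_t}^2\le S_T .
\end{equation}
The standard way to share it is the penalized least squares estimator
\begin{equation}\label{eq:est}
\xh=\operatorname*{argmin}_z\big\{\norm{y-Cz}^2+\mu\norm{Mz}^2\big\}=H_\mu^{-1}C^\top y,
\qquad H_\mu:=C^\top C+\mu M^\top M .
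\end{equation}

Tyagi \cite{Tyagi} showed that \eqref{eq:est} can be weakly consistent when a vanishing fraction of the vertices reveal one coordinate each. Once the design $C$ is drawn, the guarantee applies to every $x$ satisfying \eqref{eq:smooth}. It rests on a lower bound for $\lmin(H_\mu)$ in terms of the Fiedler eigenvalue of $G$. That bound is useful for the complete graph and the star but not for the path, which was left open \cite[Remarks 1 and 2]{Tyagi}.

We ask how large $\lmin(H_\mu)$ really is, for a random design on an arbitrary graph. The question arises in three settings.
\begin{enumerate}
\item \textbf{Recovery of smooth signals.} This eigenvalue determines, within a factor of two, the worst-case error of the best possible method under noise of bounded norm (Proposition \ref{prop:det}).
\item \textbf{Multi-layer translation synchronization.} Here $C_t$ is the incidence matrix of a sparse comparison graph on $n$ items. The eigenvalue measures whether disconnected layers, tied together by $G$, identify the strengths of the items.
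\item \textbf{Random walks among traps.} For $n=1$, $H_\mu$ is a Schr\"odinger operator with a Bernoulli potential. Its smallest eigenvalue is the decay rate of a random walk that can be killed at the sampled vertices.
\end{enumerate}

\subsection{Contributions of the paper}
Let $q_t$ be the sampling rate per coordinate at vertex $t$.
\begin{enumerate}
\item Call $A\subseteq[T]$ a \emph{hole} if deleting the measurements in $A$ makes a certain averaged version of $H_\mu$ have an eigenvalue at most $\lambda$. Let $Z(\lambda,q)$ be the largest value of $\sum_i\exp(-\sum_{t\in A_i}q_t)$ over disjoint holes $A_i$. For sampled coordinates, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:informal}
\min\{1,\,nZ(\lambda/10,16q)\}\ \lesssim\ \Prob\big(\lmin(H_\mu)\le\lambda\big)\ \lesssim\ nZ(\lambda/\gamma,\gamma q).
\end{equation}
The constant $\gamma$ and the implied constants are universal. The main content is the upper bound, which holds for general measurement matrices. A graph may have exponentially many overlapping holes, yet only a disjoint family has to be counted.

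\item For sampled coordinates with fixed $n$ and noise level, Corollary \ref{cor:consistency} gives a necessary and sufficient condition for uniform weak consistency on any sequence of graphs. With \eqref{eq:informal}, it locates the sampling threshold up to a universal factor.

\item For equal rates $q_t=q$, we obtain $\lmin(H_\mu)\gtrsim\min\{q,\mu\omega_*\}$, where $\omega_*$ is explicit in terms of the Green function and the spectral profile of $G$. This bound and the resulting mean squared error (MSE) are optimal on every vertex-transitive graph (Corollary \ref{cor:equal}). Corollary \ref{cor:path} shows that \eqref{eq:est} attains the optimal rate on the path, and at least that rate on every connected unweighted graph. This answers the question of \cite{Tyagi} for the random designs with equal rates considered there.

\item The same law \eqref{eq:informal} holds for Erd\H{o}s--R\'enyi comparison layers with edge probabilities $p_t$, at the rates $q_t=np_t/2$ (Theorem \ref{thm:sync}).
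\end{enumerate}

\subsection{Related work}
\subsubsection{Sampling smooth signals on a graph}
With complete data, Laplacian smoothing is minimax optimal on low-dimensional grids \cite{SWT}. For a given sample set, the role of the Dirichlet eigenvalue of its complement is well known \cite{Pesenson,AGO}. So is the worst-case optimality of regularized least squares \cite{MM,FLV}. These works do not evaluate the eigenvalue for a random sample.

Puy et al.\ \cite{Puy} give a sufficient sample size for all $k$-bandlimited signals, proportional to $\log k$ and a squared coherence. Bounds of this type come from matrix Chernoff inequalities \cite{Tropp}, and have no matching converse on a general graph. On Euclidean domains, the worst-case error of random samples of Sobolev functions is known sharply \cite{KS}. The degeneracy of Laplacian learning at low label rates on geometric graphs is analyzed in \cite{CST}. A weaker criterion fixes the signal before the design is drawn. For that criterion, \cite{PWX} give a variational formula and \cite{Biau} treats Johnson graphs.

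\subsubsection{Random walks among traps}
On $\mathbb Z^d$ and $\R^d$, the asymptotics of the survival probability and of the principal eigenvalue are classical, with exact constants \cite{DV,Antal,Sznitman}. That small sparse traps act through their capacities is also classical \cite{RT}. The landscape law gives two-sided spectral bounds in Euclidean space \cite{DFM}, and on graphs under geometric regularity assumptions \cite{SWZ}.

The closest precedent for our survival estimate (Lemma \ref{lem:survival}) is the work of Erschler \cite{Erschler} and of Saloff-Coste and Zheng \cite{SZ}. They compute the profiles of lamplighter walks from those of the base, which controls survival among traps of constant density. We know of no earlier two-sided estimate of the principal eigenvalue that covers all graphs and trap densities, even for $n=1$.

Our proof borrows the ground-state identity behind Hardy inequalities \cite{Fitz} and the Poisson chaos expansion \cite{LP}. It also uses the idea of a differential inequality in two parameters, familiar from percolation \cite{AB}.

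\subsubsection{Ranking from pairwise comparisons}
Dynamic translation synchronization on the path was introduced in \cite{AKT}, whose error bounds assume that every comparison graph is connected. Disconnected layers are allowed in \cite{Tyagi} when $G$ has a large Fiedler eigenvalue. Theorem \ref{thm:sync} needs neither assumption.

\subsection{Outline}
Section \ref{sec:main} states Theorem \ref{thm:main} and its corollaries. Section \ref{sec:sync} treats pairwise comparisons. Section \ref{sec:proof} proves Theorem \ref{thm:main}, and the appendices contain the remaining proofs.

\section{Problem setup and main result}\label{sec:main}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\preceq$ for the L\"owner order, $e_t$ for canonical basis vectors, and $a_+=\max\{a,0\}$. For $r\in[0,\infty)^T$ and $A\subseteq[T]$, let $r(A)=\sum_{t\in A}r_t$. The symbol $[Y]_{tt}$ denotes a diagonal entry of a $T\times T$ matrix, or a diagonal $n\times n$ block of an $nT\times nT$ matrix. The constants $c,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, are positive and universal unless a subscript shows a dependence.

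\subsection{Problem setup and preliminaries}
Our guarantees require only the following of the design.
\begin{assumption}\label{ass}
For each $t$, $C_t^\top C_t=\sum_{\alpha\in\mathcal I_t}X_\alpha$, where the index sets $\mathcal I_t$ are finite and disjoint. All the $X_\alpha$ are independent, $0\preceq X_\alpha\preceq I_n$, and $\E[C_t^\top C_t]\succeq q_tI_n$ with $q_t\ge0$.
\end{assumption}
For example, the $C_t$ may have independent rows of norm at most one. In the \emph{coordinate model}, independently over $t$, the matrix $C_t$ equals each of $e_1^\top,\dots,e_n^\top$ with probability $q_t\le\min\{1/2,1/n\}$ and is zero otherwise. The model of \cite[Proposition 2]{Tyagi} has $q_t=\theta/n$.

Unless stated otherwise, $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $C$, and $S_T>0$. For a realized design, define
\[
\calR(C)=\inf_{\widetilde x}\ \sup_{\norm{Mx}^2\le S_T}\ \frac1T\,\E_\eta\norm{\widetilde x-x}^2,
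\qquad
\omega_C=\inf\big\{\norm{Mz}^2:\ Cz=0,\ \norm z=1\big\}.
\]
Thus $\calR(C)$ is the best MSE that can be guaranteed for all smooth signals, and $\omega_C$ is the lowest frequency that the design misses. By compactness, $\lmin(H_\mu)/\mu$ increases to $\omega_C$ as $\mu\downarrow0$. The next facts are standard (cf.\ \cite{MM}) and are verified in Appendix \ref{app:det}.

\begin{proposition}\label{prop:det}
Fix $C$ with $H_\mu\succ0$, and let $x$ range over \eqref{eq:smooth}.
\begin{enumerate}
\item For arbitrary noise with $\norm\eta^2\le\mu S_T$, we have $\norm{\xh-x}^2\le2\mu S_T/\lmin(H_\mu)$. No estimator has worst-case squared error below $\mu S_T/\lmin(H_\mu)$.
\item For Gaussian noise, $\xh$ has squared bias at most $\mu S_T/\lmin(H_\mu)$ and covariance $\preceq\sigma^2H_\mu^{-1}$.
\end{enumerate}
Moreover, $\calR(C)\ge S_T/(T\omega_C)$ for every $C$.
\end{proposition}

We now define holes. For $\mu,\lambda>0$, put
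\begin{equation}\label{eq:w}
\kappa_t=\frac1{[(\mu L+\lambda I)^{-1}]_{tt}},\qquad w_t=\min\{1,\kappa_t\}.
\end{equation}
The capacity $\kappa_t$ is the minimum of $f^\top(\mu L+\lambda I)f$ subject to $f_t=1$. A test vector can pay for being measured at $t$, or it can pay for dipping to zero there. The weight $w_t$ is the lower of the two prices.

\begin{definition}[Holes]
Fix $\mu>0$. For $\lambda>0$ and $r\in[0,\infty)^T$, a set $A\subseteq[T]$ is a \emph{$(\lambda,r)$-hole} if
\[
\lmin\big(\mu L+\diag(r_tw_t\one_{t\notin A})\big)\le\lambda .
\]
Let $Z(\lambda,r)$ be the supremum of $\sum_ie^{-r(A_i)}$ over all finite sequences of pairwise disjoint $(\lambda,r)$-holes.
\end{definition}
The support of any $f\ne0$ with $\mu f^\top Lf\le\lambda\norm f^2$ is a hole for every $r$. If the empty set is a hole, then the measurements are too sparse even on average. It may then be repeated, so $Z=\infty$. Decreasing $r$ preserves holes and can only increase $Z$.

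\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $\gamma=2^{-19}$. There is a universal constant $c_1$ such that the following hold for every connected weighted graph, every $n\ge1$, all rates $q=(q_t)_t$ and all $\mu,\lambda>0$.
\begin{enumerate}
\item Under Assumption \ref{ass},
\[
\Prob\big(\lmin(H_\mu)\le\gamma\lambda\big)\le c_1\,n\,Z(\lambda,\gamma q).
\]
\item In the coordinate model,
\[
\Prob\big(\lmin(H_\mu)\le10\lambda\big)\ge\tfrac18\min\big\{1,\ n\,Z(\lambda,16q)\big\}.
\]
\end{enumerate}
\end{theorem}
The constants have not been optimized. Together, the two parts show that coordinate sampling is, up to constants, the least favorable design satisfying Assumption \ref{ass} with the same rates.

For $\lambda=\mu\omega$ and all small enough $\mu$, we have $w_t=\kappa_t$, and $Z(\mu\omega,r)$ does not depend on $\mu$. Call this value $Z_0(\omega,r)$. Letting $\mu\downarrow0$ shows that Theorem \ref{thm:main} also holds with $(\omega_C,\omega,Z_0)$ in place of $(\lmin(H_\mu),\lambda,Z)$. This leads to a criterion for consistency.

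\begin{corollary}[Weak consistency on any graph]\label{cor:consistency}
Fix $n$ and $\sigma$. Consider the coordinate model on any sequence of connected weighted graphs with $T\to\infty$, with any rates $q$ and bounds $S_T$. Then $\calR(C)\to0$ in probability if and only if $T\omega_C/S_T\to\infty$ in probability. In particular,
\[
Z_0\Big(\frac{aS_T}T,\gamma q\Big)\to0\ \ \forall a>0
\quad\Longrightarrow\quad \calR(C)\xrightarrow{\ \Prob\ }0
\quad\Longrightarrow\quad Z_0\Big(\frac{aS_T}T,16q\Big)\to0\ \ \forall a>0 .
\]
\end{corollary}

For the rest of this section, all rates equal a number $q>0$. The spectral profile of $G$ (cf.\ \cite{GMT}) is
\[
\Lambda(m)=\inf\{f^\top Lf:\ \norm f=1,\ |\operatorname{supp}f|\le m\}.
\]
With $\sup\emptyset=0$, put
\[
\omega^\circ(q)=\sup\Big\{\omega>0:\ \max_t\,\omega[(L+\omega I)^{-1}]_{tt}\le q\Big\},
\qquad
\omega_*(q)=\min\Big\{\omega^\circ(q),\ \Lambda\Big(\frac{\log(e+nqT)}q\Big)\Big\}.
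\]
Both are nondecreasing in $q$. Let $N(\omega)$ count the eigenvalues of $L$ that are less than $\omega$. The usual bias--variance tradeoff for denoising at noise variance $\sigma^2/q$ is
\[
\calD=\inf_{\omega>0}\Big\{\frac{S_T}\omega+\frac{n\sigma^2N(\omega)}q\Big\}.
\]

\begin{corollary}[Equal rates]\label{cor:equal}\leavevmode
\begin{enumerate}
\item For $\delta\in(0,1)$ there is $c_\delta>0$ such that, on every graph and under Assumption \ref{ass}, with probability at least $1-\delta$,
\[
\lmin(H_\mu)\ge c_\delta\min\{q,\ \mu\,\omega_*(c_\delta q)\}\ \text{ for all }\mu>0,
\qquad
T\calR(C)\lesssim_\delta\frac{S_T}{\omega_*(c_\delta q)}+\calD .
\]
The second bound is attained by projecting \eqref{eq:est} onto low-frequency eigenvectors of $L$.
\item In the coordinate model on a vertex-transitive graph, each of the bounds
\[
\lmin(H_\mu)\lesssim\min\{q,\ \mu\,\omega_*(32q)\}\ \text{ (for any given $\mu$)},
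\qquad
T\calR(C)\gtrsim\frac{S_T}{\omega_*(32q)}+\calD
\]
holds with probability at least a universal $c>0$.
\end{enumerate}
\end{corollary}

For example, let $c_2\log(2n)/T\le q\le c_3$, with $c_2$ large and $c_3$ small. On the complete graph $\omega_*(q)\asymp qT$. With $q=\theta/n$, the optimal MSE then has order
\[
\frac{nS_T}{\theta T^2}+\frac{n^2\sigma^2}{\theta T}.
\]
For fixed $n$ and $\sigma$, the condition $\theta\gg S_T/T^2$ of \cite{Tyagi} is therefore necessary, while the condition $\theta\gg T^{-1/2}$ relaxes to $\theta\gg T^{-1}$.

\begin{corollary}[Path graph]\label{cor:path}
Let $G$ be any connected graph with unit weights, let Assumption \ref{ass} hold, and put $\ell=\log(e+nqT)$. For $\delta\in(0,1)$ there is $c'_\delta$ such that the following holds when $qT\ge c'_\delta\log(2n)$. With probability at least $1-\delta$, the estimator \eqref{eq:est} with $\mu=q\max\{\ell/q,\,(n\sigma^2T/(qS_T))^{1/3}\}^2$ satisfies
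\begin{equation}\label{eq:path}
\sup_{\norm{Mx}^2\le S_T}\frac1T\E_\eta\norm{\xh-x}^2\ \lesssim_\delta\
\frac{S_T}T\,\frac{\ell^2}{q^2}+\Big(\frac{n\sigma^2}q\Big)^{2/3}\Big(\frac{S_T}T\Big)^{1/3}+\frac{n\sigma^2}{qT}.
\end{equation}
In the coordinate model on the path, with probability at least $c$, $\calR(C)$ is at least a universal multiple of the right-hand side.
\end{corollary}
The corollaries are proved in Appendix \ref{app:cor}.

\begin{remark}[Scope]
Assumption \ref{ass} credits a vertex only with the smallest eigenvalue of $\E[C_t^\top C_t]$, so part 1 of Theorem \ref{thm:main} need not be sharp for strongly anisotropic designs. The eigenvalue law, the error under noise of bounded norm, and the consistency criterion are sharp on every graph. The \emph{rate} of the MSE under Gaussian noise is matched here only on vertex-transitive graphs and the path. We do not address the cost of computing $Z$.
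\end{remark}

\section{Multi-layer translation synchronization}\label{sec:sync}
Now let $x_t$ list the strengths of $n\ge2$ items in layer $t$, centered so that $\one_n^\top x_t=0$. Each pair $\{i,j\}$ is compared in layer $t$ with probability $p_t$, independently over pairs and layers. A comparison contributes the row $(e_i-e_j)^\top/\sqrt2$ to $C_t$. The factor $1/\sqrt2$ only rescales $\mu$ and $\sigma$.

In this section, $H_\mu$, $\xh$, $\omega_C$ and $\calR(C)$ are all restricted to centered signals. On the $(n-1)$-dimensional space $\one_n^\perp$ we have $\E[C_t^\top C_t]=q_tI$ with $q_t=np_t/2$, and Assumption \ref{ass} holds with one summand for each pair.

\begin{theorem}\label{thm:sync}
Let $p_t\le1/2$ and $q_t=np_t/2$. For every connected weighted graph $G$ and all $\mu,\lambda>0$,
\[
\Prob\big(\lmin(H_\mu)\le\gamma\lambda\big)\le c_1nZ(\lambda,\gamma q),
\qquad
\Prob\big(\lmin(H_\mu)\le10\lambda\big)\ge\tfrac1{20}\min\{1,\ nZ(\lambda,16q)\}.
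\]
For equal $p_t$, Corollaries \ref{cor:equal} and \ref{cor:path} hold with this model in place of the coordinate model, provided that $q\le1/2$ in the lower bound of Corollary \ref{cor:path}.
\end{theorem}

The proof is in Appendix \ref{app:sync}. Its lower bound uses only the event that some item takes part in no comparison throughout a hole. For a single Erd\H{o}s--R\'enyi graph, isolated vertices determine the connectivity threshold. Theorem \ref{thm:sync} says that, up to constants, isolated items determine the threshold for every layer graph $G$, once the empty set is not a hole. The individual layers may contain far fewer than one comparison on average.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Section \ref{sec:scalar} dominates the matrix-valued measurements by scalar Poisson traps. Sections \ref{sec:screen} and \ref{sec:survival} show that survival among these traps is exponentially unlikely in $k$ when no hole has mass at most $k$. Section \ref{sec:fill} fills in the holes in order of mass, which proves part 1. Part 2 is proved in Section \ref{sec:lower}.

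Fix $\mu,\lambda$ and the weights \eqref{eq:w}. Throughout, $B$ is $\mu L$ plus a deterministic nonnegative diagonal matrix, and $\Gamma=(B+\lambda I)^{-1}$. By the Lie--Trotter formula, $e^{-\tau B}$ has nonnegative entries, and they decrease when the diagonal of $B$ increases. Also, $\Gamma$ has positive entries, and
\begin{equation}\label{eq:green}
\lambda\Gamma\one\le\one\ \text{ entrywise},\qquad \Gamma_{tt}\le1/\kappa_t\le1/w_t .
\end{equation}
If $\pi\ne0$ is a nonnegative vector and $\phi=\Gamma\pi$, then expanding the squares gives, for all $f\in\R^T$,
\begin{equation}\label{eq:hardy}
f^\top(B+\lambda I)f=\sum_t\frac{\pi_t}{\phi_t}f_t^2+\mu\sum_{\{s,t\}\in\mathcal E}a_{st}\,\phi_s\phi_t\Big(\frac{f_s}{\phi_s}-\frac{f_t}{\phi_t}\Big)^2 .
\end{equation}

\subsection{Reduction to scalar traps}\label{sec:scalar}
\begin{lemma}\label{lem:scalar}
Let Assumption \ref{ass} hold. Let $\xi_t$ be independent Poisson variables with means $q_t/16$, and $V=\diag(w_t\xi_t)$. Then for all $\tau\ge0$ and $t\in[T]$,
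\[
\E\Tr\big[e^{-\tau(B\otimes I_n+C^\top C)}\big]_{tt}\le n\,\E\big[e^{-\tau(B+V)}\big]_{tt}.
\]
\end{lemma}
\begin{proof}
Fix a piecewise constant path $u\mapsto t(u)\in[T]$ on $[0,\tau]$. Let $\ell_t(u)$ be the time it has spent at $t$ by time $u$. Let $Y$ solve $Y'=-C_{t(u)}^\top C_{t(u)}Y$, with $Y(0)\in\R^n$ a deterministic unit vector. We claim that
\begin{equation}\label{eq:product}
\E\norm{Y(\tau)}^2\le\exp\Big(-\sum_tq_t\min\{\ell_t(\tau),1/7\}\Big).
\end{equation}
When the path revisits $t$, the vector $Y$ already depends on $C_t$. We account for this dependence with a norm that changes in time.

Work with the inner product $\langle Y,\widetilde Y\rangle=\E[Y^\top\widetilde Y]$. Let $E_\alpha$ average over $X_\alpha$ alone, and let $\Delta_\alpha=I-E_\alpha$. These are commuting orthogonal projections. Multiplication by $X_\alpha$ commutes with $\Delta_{\alpha'}$ for $\alpha'\ne\alpha$. Put
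\[
b_t(u)=(1-7\ell_t(u))_+,\qquad W=\prod_t\prod_{\alpha\in\mathcal I_t}(I+b_t\Delta_\alpha),\qquad \Psi(u)=\langle Y,WY\rangle .
\]
Then $\Psi(0)=1$ and $\Psi\ge\E\norm Y^2$.

Suppose that the path is at $t$. If $\ell_t>1/7$, then $W$ is constant and commutes with $C_t^\top C_t$, so $\Psi'\le0$. If $\ell_t<1/7$, write $b=b_t$ and fix $\alpha\in\mathcal I_t$. Let $W_\alpha$ be $W$ without its factor $I+b\Delta_\alpha$, and put $z_0=E_\alpha W_\alpha^{1/2}Y$ and $z_1=\Delta_\alpha W_\alpha^{1/2}Y$. The contribution of $\alpha$ to $-\Psi'$ is
\[
2\langle z_0+(1+b)z_1,\ X_\alpha(z_0+z_1)\rangle+7\langle z_1,z_1\rangle .
\]
Let $d_i=\langle z_i,X_\alpha z_i\rangle^{1/2}$. The first term is at least
\[
2d_0^2-2(2+b)d_0d_1+2(1+b)d_1^2\ \ge\ d_0^2-(2+2b+b^2)d_1^2\ \ge\ d_0^2-5\langle z_1,z_1\rangle .
\]
Write $\bar X_\alpha=\E X_\alpha$. Since $z_0$ does not depend on $X_\alpha$, we have $d_0^2=\langle z_0,\bar X_\alpha z_0\rangle$. The contribution of $\alpha$ is therefore at least
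\[
\langle z_0,\bar X_\alpha z_0\rangle+(1+b)\langle z_1,\bar X_\alpha z_1\rangle=\langle W^{1/2}Y,\bar X_\alpha W^{1/2}Y\rangle .
\]
Summing over $\alpha\in\mathcal I_t$ gives $-\Psi'\ge q_t\Psi$, and \eqref{eq:product} follows.

Let $U$ be the random matrix taking $Y(0)$ to $Y(\tau)$, and write $\ell_t=\ell_t(\tau)$. By \eqref{eq:product} and $w_t\le1$,
\[
\norm{\E U}_{\rm op}\le e^{-\frac1{14}\sum_tq_t\min\{\ell_t,1\}}\le e^{-\frac1{16}\sum_tq_t(1-e^{-w_t\ell_t})}=\E\,e^{-\sum_tw_t\xi_t\ell_t}.
\]
Expand the $(t,t)$ block of $\big((e^{-\tau B/m}\otimes I_n)e^{-\tau C^\top C/m}\big)^m$ as a sum over paths. Each term is a matrix $U$ of the above form times a nonnegative deterministic weight. The expected trace of the block is thus at most $n\,\E[(e^{-\tau B/m}e^{-\tau V/m})^m]_{tt}$. Let $m\to\infty$, using bounded convergence.
\end{proof}

\subsection{Stability of the averaged operator}\label{sec:screen}
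For $r\in[0,\infty)^T$ and $k\ge0$, call $(B,r)$ \emph{$k$-robust} if
\[
B+\diag(r_tw_t\one_{t\notin A})\succeq\lambda I\qquad\text{whenever }r(A)\le k .
\]
A trap reduces the effect of other traps nearby. The next lemma shows that a $k$-robust pair tolerates this reduction for any $k$ traps.

\begin{lemma}\label{lem:screen}
Let $(B,r)$ be $k$-robust with $k>0$, and let $c_0=2^{-8}$. For every $\pi\ge0$ with $\sum_t\pi_t\le k$,
\[
B+\diag\Big(\frac{r_t}{w_t^{-1}+(\Gamma\pi)_t}\Big)\succeq c_0\lambda I .
\]
\end{lemma}
\begin{proof}
The case $\pi=0$ is immediate, so let $\phi=\Gamma\pi>0$. By the Perron--Frobenius theorem, it suffices to test a unit vector $f$ with positive entries. Put
\[
Q=\sum_t\frac{r_tf_t^2}{w_t^{-1}+\phi_t},\qquad
\zeta_t=\frac{kf_t^2}{\lambda\phi_t},\qquad
\chi_t=\min\Big\{1,\big(1+\tfrac14\log(2\zeta_t)\big)_+\Big\},\qquad g_t=\chi_tf_t .
\]
By \eqref{eq:green}, $\lambda\sum_t\phi_t\le k$. The vertices with $\zeta_t<1/2$ therefore carry at most half of $\norm f^2$, and $\norm g^2\ge1/2$.

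Next we bound the energy of $g$. For $u,v>0$ we have $uv\log^2(u/v)\le(u-v)^2$. Up to an additive constant, $\log\zeta=\log f+\log(f/\phi)$. Apply the inequality to $f$ and to $f/\phi$, and use \eqref{eq:hardy}:
\[
\mu\sum_{\{s,t\}}a_{st}f_sf_t\log^2\frac{\zeta_s}{\zeta_t}\le2f^\top Bf+2f^\top(B+\lambda I)f=4f^\top Bf+2\lambda .
\]
Since $0\le\chi\le1$, we have $(g_s-g_t)^2\le2(f_s-f_t)^2+2f_sf_t(\chi_s-\chi_t)^2$. Since also $|\chi_s-\chi_t|\le\frac14|\log(\zeta_s/\zeta_t)|$, it follows that
\[
g^\top Bg\le\tfrac52f^\top Bf+\tfrac14\lambda .
\]

Let $A=\{t:\chi_t>0,\ \phi_t>1/w_t\}$. On $A$ we have $\zeta_t>e^{-4}/2$. If $r(A)>k$, then
\[
Q\ge\sum_{t\in A}\frac{r_tf_t^2}{2\phi_t}=\frac\lambda{2k}\sum_{t\in A}r_t\zeta_t\ge\frac{e^{-4}}4\lambda\ge c_0\lambda .
\]
If $r(A)\le k$, then robustness applied to $g$ gives
\[
\tfrac12\lambda\le g^\top Bg+\sum_{t\notin A}r_tw_tg_t^2\le\tfrac52f^\top Bf+\tfrac14\lambda+2Q .
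\]
Hence $f^\top Bf+Q\ge\lambda/10$ in this case.
\end{proof}

\subsection{Bounding the survival probability}\label{sec:survival}
We recall the chaos expansion for independent Poisson variables $\xi_t$ with means $\rho_t$. For a bounded vector-valued function $F(\xi)$, let $D_tF(\xi)=F(\xi+e_t)-F(\xi)$. For $\beta\in\{0,1,\dots\}^T$, put
\[
F^\beta=\E\big[D_1^{\beta_1}\cdots D_T^{\beta_T}F\big],\qquad m_\beta=\prod_t\frac{\rho_t^{\beta_t}}{\beta_t!},\qquad|\beta|=\sum_t\beta_t .
\]
Then $\E\norm F^2=\sum_\beta m_\beta\norm{F^\beta}^2$ \cite[Theorem 1.1]{LP}. Note that $m_\beta\rho_t=(\beta_t+1)m_{\beta+e_t}$. Apply the expansion to $D_tF$ and to $F(\cdot+e_t)=F+D_tF$, and use $\E[\xi_th(\xi)]=\rho_t\E h(\xi+e_t)$. For $F$ with values in $\R^T$, this gives
\begin{equation}\label{eq:chaos}
\sum_t\rho_t\E\norm{D_tF}^2=\sum_\beta|\beta|m_\beta\norm{F^\beta}^2,
\qquad
\E[\xi_tF_t^2]=\rho_t\sum_\beta m_\beta\big(F^\beta_t+F^{\beta+e_t}_t\big)^2 .
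\end{equation}

\begin{lemma}\label{lem:survival}
Let $(B,r)$ be $k$-robust. Let $\xi_t$ be independent Poisson variables with means $2^{12}r_t$, and $V=\diag(w_t\xi_t)$. For $\tau=(512k+1)/\lambda$ and all $t$,
\[
\E\big[e^{-\tau(B+V)}\big]_{tt}\le e^{-k/2}\lambda/w_t .
\]
\end{lemma}
\begin{proof}
In the first two steps, let $k>0$ and let the means be $\rho_t=Kr_t$ with $K\ge2^{10}$.

\emph{Step 1: a functional inequality.} We show that every bounded $F(\xi)\in\R^T$ satisfies
\begin{equation}\label{eq:gap}
\frac12\E\norm F^2\le\frac2{c_0\lambda}\E\big[F^\top(B+V)F\big]+\frac1k\sum_t\rho_t\E\norm{D_tF}^2 .
\end{equation}
For $|\beta|\le k$, apply Lemma \ref{lem:screen} with $\pi=\beta$ to the vector $F^\beta$. By \eqref{eq:green}, the denominator $w_t^{-1}+(\Gamma\beta)_t$ is at least $w_t^{-1}$ and at least $(\Gamma(\beta+e_t))_t$. Hence
\[
c_0\lambda\norm{F^\beta}^2\le(F^\beta)^\top BF^\beta+2\sum_tr_tw_t\big(F^\beta_t+F^{\beta+e_t}_t\big)^2+2\sum_t\frac{r_t\,(F^{\beta+e_t}_t)^2}{(\Gamma(\beta+e_t))_t}.
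\]
Multiply by $m_\beta$ and sum over $|\beta|\le k$. By the expansion and \eqref{eq:chaos}, the first two terms contribute at most $\E[F^\top BF]+\frac2K\E[F^\top VF]$. In the last term, substitute $\beta'=\beta+e_t$. Its contribution is at most
\[
\frac2K\sum_{\beta'\ne0}m_{\beta'}\sum_t\frac{\beta'_t}{(\Gamma\beta')_t}\big(F^{\beta'}_t\big)^2\le\frac2K\,\E\big[F^\top(B+\lambda I)F\big],
\]
by \eqref{eq:hardy} with $\pi=\beta'$. Since $2/K\le c_0/2$, we obtain
\[
\sum_{|\beta|\le k}m_\beta\norm{F^\beta}^2\le\frac2{c_0\lambda}\E\big[F^\top(B+V)F\big]+\frac12\E\norm F^2 .
\]
By \eqref{eq:chaos}, the sum over $|\beta|>k$ is at most the last term of \eqref{eq:gap}. Adding the two bounds proves \eqref{eq:gap}.

\emph{Step 2: a differential inequality.} Fix a nonnegative $v\in\R^T$. Take $F=e^{-h(B+V)}v$ and $\Phi(h,K)=\E\norm F^2$. Then $-\partial_h\Phi=2\E[F^\top(B+V)F]$. Adding a trap decreases $F$ entrywise and keeps it nonnegative. Therefore
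\[
\sum_t\rho_t\E\norm{D_tF}^2\le\sum_t\rho_t\E\big[\norm{F(\xi)}^2-\norm{F(\xi+e_t)}^2\big]=-K\partial_K\Phi .
\]
So \eqref{eq:gap} becomes
\[
\frac1{c_0\lambda}\partial_h\Phi+\frac Kk\partial_K\Phi\le-\frac12\Phi .
\]
Integrate along $h=u/(c_0\lambda)$, $K=2^{10}e^{u/k}$, for $0\le u\le k$. The function $\Phi$ is nonincreasing in $K$, and $2^{10}e\le2^{12}$. For $K=2^{12}$ we conclude that
\begin{equation}\label{eq:decay}
\E\big[v^\top e^{-(512k/\lambda)(B+V)}v\big]\le e^{-k/2}\norm v^2 .
\end{equation}
This also holds, trivially, for $k=0$.

\emph{Step 3: the diagonal entry.} Take $v=e^{-B/(2\lambda)}e_t$. It dominates $e^{-(B+V)/(2\lambda)}e_t$ entrywise, so $\E[e^{-\tau(B+V)}]_{tt}$ is at most the left side of \eqref{eq:decay}. Finally, $\norm v^2=[e^{-B/\lambda}]_{tt}\le\lambda\Gamma_{tt}\le\lambda/w_t$.
\end{proof}

\subsection{Proof of part 1}\label{sec:fill}
Let $r=2^{-16}q$, so that $2^{12}r=q/16$ and $r/8=\gamma q$. In this subsection, a hole means a $(\lambda,r)$-hole. Every such set is also a $(\lambda,\gamma q)$-hole. We may thus assume that $\emptyset$ is not a hole, since otherwise the bound is infinite. Every hole then has $r(A)>0$.

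Let $\calA_0$ be the empty family. For $j\ge1$, extend $\calA_{j-1}$ to a maximal family $\calA_j$ of pairwise disjoint holes with $r(A)\le j$. Let $U_j$ be the union of its members, and put
\[
B_j=\mu L+\diag(r_tw_t\one_{t\in U_j}),\qquad H^{(j)}=B_j\otimes I_n+C^\top C .
\]
If $r(A)\le j$, then $A\setminus U_j$ is not a hole, by maximality. It follows that $(B_j,r)$ is $j$-robust. For $j\ge r([T])$, the choice $A=[T]$ gives $H^{(j)}\succeq\lambda I$. At the other end, $H^{(0)}=H_\mu$.

Let $\varepsilon=2^{-12}\lambda$ and $\varepsilon_j=\varepsilon\big(2-\frac1{j+1}\big)$. Let $\Pi_j$ be the spectral projection of $H^{(j)}$ on $[0,2\varepsilon]$. If $\lmin(H_\mu)\le\varepsilon$, then for some $j\ge0$,
\[
\lmin(H^{(j)})\le\varepsilon_j\qquad\text{and}\qquad\lmin(H^{(j+1)})>\varepsilon_{j+1}.
\]
A unit bottom eigenvector $z$ of $H^{(j)}$ then satisfies $zz^\top\preceq\Pi_j$. Since $H^{(j+1)}\succeq H^{(j)}$, we get
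\begin{equation}\label{eq:jump}
\sum_{t\in U_{j+1}\setminus U_j}r_tw_t\Tr[\Pi_j]_{tt}\ \ge\ z^\top\big(H^{(j+1)}-H^{(j)}\big)z\ \ge\ \frac\varepsilon{(j+1)(j+2)} .
\end{equation}

For $\tau=(512j+1)/\lambda$, we have $\Pi_j\preceq e^{2\varepsilon\tau}e^{-\tau H^{(j)}}$ and $e^{2\varepsilon\tau}\le2e^{j/4}$. Lemmas \ref{lem:scalar} and \ref{lem:survival} give
\[
w_t\,\E\Tr[\Pi_j]_{tt}\le2n\lambda e^{-j/4}.
\]
Apply Markov's inequality to \eqref{eq:jump} and sum over $j$. Each $A\in\calA_{j+1}$ has $r(A)\le j+1$, so
\[
\Prob\big(\lmin(H_\mu)\le\varepsilon\big)
\le2^{13}n\sum_{j\ge0}\ \sum_{A\in\calA_{j+1}\setminus\calA_j}(j+2)^3e^{-j/4}
\le c_1n\sum_{A\in\bigcup_j\calA_j}e^{-r(A)/8}.
\]
The last sum is at most $Z(\lambda,\gamma q)$, and $\gamma\lambda\le\varepsilon$. \qed

\subsection{Proof of part 2}\label{sec:lower}
We first show that a potential may be truncated at the capacities.
\begin{lemma}\label{lem:dip}
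Let $V=\diag(V_t)\succeq0$. Suppose that a unit vector $f\ge0$ satisfies $\mu f^\top Lf\le\lambda$ and $\sum_t\min\{V_t,\kappa_t\}f_t^2\le\lambda/4$. Then $\lmin(\mu L+V)\le10\lambda$.
\end{lemma}
\begin{proof}
The vector $\psi^t=\kappa_t(\mu L+\lambda I)^{-1}e_t\ge0$ has $\psi^t_t=1$ and $(\psi^t)^\top(\mu L+\lambda I)\psi^t=\kappa_t$. Let $g$ be the entrywise maximum of $f_t\psi^t$ over those $t$ with $V_t>\kappa_t$, or $g=0$ if there are none. Since $(\max_iu_i-\max_iv_i)^2\le\sum_i(u_i-v_i)^2$, we have $g^\top(\mu L+\lambda I)g\le\lambda/4$.

Put $h=(f-g)_+$. Then $\norm h\ge1-\norm g\ge1/2$ and $\mu h^\top Lh\le9\lambda/4$. Moreover, $h\le f$, and $h$ vanishes wherever $V_t>\kappa_t$, so $h^\top Vh\le\lambda/4$. The Rayleigh quotient of $h$ is at most $10\lambda$.
\end{proof}

The next argument is arranged so that it also applies to Theorem \ref{thm:sync}. Let $v_1,\dots,v_n$ be unit vectors such that, for all $t$ and $i$,
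\begin{equation}\label{eq:directions}
\E\norm{C_tv_i}^2=q_t,\qquad\norm{C_tv_i}^2\notin(0,1/2).
\end{equation}
In the coordinate model, take $v_i=e_i$.

Let $A$ be a $(\lambda,16q)$-hole. There is a unit vector $f\ge0$ with $\mu f^\top Lf\le\lambda$ and $\sum_{t\notin A}q_tw_tf_t^2\le\lambda/16$. Fix $i$, put $V_t=\norm{C_tv_i}^2$, and define the events
\[
O_{i,A}=\{V_t=0\text{ for all }t\in A\},\qquad
O'_{i,A}=O_{i,A}\cap\Big\{\sum_{t\notin A}\min\{V_t,\kappa_t\}f_t^2\le\lambda/4\Big\}.
\]
By \eqref{eq:directions}, $\min\{V_t,\kappa_t\}\le2w_tV_t$. Independence over $t$ and Markov's inequality give $\Prob(O'_{i,A})\ge\Prob(O_{i,A})/2$. On $O'_{i,A}$, test vectors of the form $h\otimes v_i$ and Lemma \ref{lem:dip} show that $\lmin(H_\mu)\le10\lambda$.

Now take disjoint holes $A_1,\dots,A_J$, and let $X=\sum_{i,j}\one_{O_{i,A_j}}$. The second moment inequality, applied to $\sum_{i,j}\one_{O'_{i,A_j}}\le X$, gives
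\begin{equation}\label{eq:second}
\Prob\big(\lmin(H_\mu)\le10\lambda\big)\ge\frac{(\E X)^2}{4\,\E X^2}.
\end{equation}
Events attached to different holes are independent. In the coordinate model, $\Prob(O_{i,A})=\prod_{t\in A}(1-q_t)\ge e^{-2q(A)}$. For $i\ne i'$,
\[
\Prob(O_{i,A}\cap O_{i',A})=\prod_{t\in A}(1-2q_t)\le\Prob(O_{i,A})^2 .
\]
Hence $\E X^2\le\E X+(\E X)^2$, and \eqref{eq:second} is at least $\frac18\min\{1,\E X\}$. Since $\E X\ge n\sum_je^{-16q(A_j)}$, taking the supremum over the holes finishes the proof. \qed

\appendix
\section{Proof of Proposition \ref{prop:det}}\label{app:det}
Let $\mathcal J$ be the objective in \eqref{eq:est}. Then
\[
(x-\xh)^\top H_\mu(x-\xh)=\mathcal J(x)-\mathcal J(\xh)\le\norm\eta^2+\mu S_T .
\]
This gives the upper bound in part 1 and, with $\eta=0$, the bias bound. The covariance is $\sigma^2H_\mu^{-1}C^\top CH_\mu^{-1}\preceq\sigma^2H_\mu^{-1}$.

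Scale a bottom eigenvector $z$ so that $z^\top H_\mu z=\mu S_T$. The pairs $(x,\eta)=\pm(z,-Cz)$ are admissible and both give $y=0$. This proves the lower bound in part 1. For the last claim, the signals $\pm z$ with $Cz=0$ and $\norm{Mz}^2\le S_T$ give the same law of $y$, so $T\calR(C)\ge\norm z^2$. \qed

\section{Corollaries of Theorem \ref{thm:main}}\label{app:cor}
\subsection{Proof of Corollary \ref{cor:consistency}}
Necessity in the first assertion follows from Proposition \ref{prop:det}. The two implications follow from that assertion and Theorem \ref{thm:main} for $\omega_C$. It remains to prove sufficiency.

Choose a deterministic $\omega=\omega(T)$ such that $T\omega/S_T\to\infty$, and $\omega_C/\omega\to\infty$ in probability. Since $n$ is fixed, we may estimate one coordinate at a time. So let $x\in\R^T$ be observed on a set $\calS$ that contains each $t$ independently with probability $q_t$. The principal submatrix $L_{\calS^c}$ satisfies $L_{\calS^c}\succeq\omega_CI$.

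Fix an integer $K$. Assign each element of $\calS$ independently and uniformly to one of the groups $\calS_1,\dots,\calS_K$. When $\omega_C>0$, define
\[
\xh^0=\operatorname*{argmin}_{z=y\text{ on }\calS}z^\top Lz,\qquad
\xh^j=\operatorname*{argmin}_{z=y\text{ on }\calS_j}\big\{z^\top Lz+\omega\norm{z-\xh^0}^2\big\},\qquad
\widetilde x=\frac1K\sum_{j=1}^K\xh^j .
\]
These estimators are linear in $y$. Without noise, $x$ is feasible in each problem. The identity used in Appendix \ref{app:det} then gives $\norm{\xh^0-x}^2\le S_T/\omega_C$ and $\norm{\xh^j-x}^2\le S_T/\omega+S_T/\omega_C$. So the squared bias of $\widetilde x$ is $o(T)$ in probability, uniformly in $x$.

For the variance, run the walk with generator $-L$ for an independent exponential time of rate $\omega$. Let $R$ be its range. Let $s_{jt}$ be the probability that the walk started at $t$ misses $\calS_j$, given the groups. By the random walk representation of the minimizers, each $\xh^0_t$ is a convex combination of observations. Each $\xh^j_t$ is a convex combination that puts weight $1-s_{jt}$ on observations in $\calS_j$ and weight $s_{jt}$ on entries of $\xh^0$. The groups are disjoint, so
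\[
\frac1T\sum_t\operatorname{Var}_\eta(\widetilde x_t)\le\frac{2\sigma^2}K+\frac{2\sigma^2}{KT}\sum_{j,t}s_{jt}.
\]

Start the walk at a uniform vertex. Then
\[
\Prob(R\cap\calS=\emptyset\mid C)=\frac\omega T\one^\top(L_{\calS^c}+\omega I)^{-1}\one\le\frac\omega{\omega+\omega_C}.
\]
Since $q_t\le1/2$, it follows that $\E e^{-2q(R)}\le\Prob(R\cap\calS=\emptyset)\to0$. By Jensen's inequality,
\[
\frac1T\sum_t\E s_{jt}\le\E e^{-q(R)/K}\le\big(\E e^{-2q(R)}\big)^{1/(2K)}\to0 .
\]
For each realization of the groups, $\widetilde x$ is an admissible estimator in the definition of $\calR(C)$. Thus $\calR(C)\le2\sigma^2/K+o(1)$ in probability, for every $K$. \qed

\subsection{Proof of Corollary \ref{cor:equal}}
\paragraph{Part 1.} Let $K\ge4$, $q'=\gamma q/K$, $\ell'=\log(e+nq'T)$ and $m=\ell'/q'$. We may assume $\omega_*(q')>0$. Take $0<\omega<\omega_*(q')$, and apply Theorem \ref{thm:main} with $\mu_0=q'/\omega$ and $\lambda=q'/8$. The definition of $\omega^\circ$ gives $\lambda/w_t\le q'$, so $\gamma qw_t\ge4\lambda$.

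A $(\lambda,\gamma q)$-hole $A$ therefore admits a unit vector $f\ge0$ with $f^\top Lf\le\omega/8$ and $\sum_{t\notin A}f_t^2\le1/4$. In particular, $A\ne\emptyset$. The vector $g=(f-\frac12|A|^{-1/2})_+$ has at most $2|A|$ nonzero entries, and $\norm g^2\ge(\frac{\sqrt3}2-\frac12)^2>\frac18$. Hence $\Lambda(2|A|)\le\omega<\Lambda(m)$, which forces $|A|>m/2$. It follows that
\[
nZ(\lambda,\gamma q)\le\frac{2nT}me^{-K\ell'/2}\le2nq'Te^{-K\ell'/2}\le2e^{1-K/2}.
\]
Choose $K$ so that $2c_1e^{1-K/2}\le\delta$. Since $H_\mu\succeq\min\{1,\mu/\mu_0\}H_{\mu_0}$, with probability at least $1-\delta$ we have $\lmin(H_\mu)\ge\frac\gamma8\min\{q',\mu\omega\}$ for all $\mu$. Let $\omega\uparrow\omega_*(q')$.

For the risk, take a finite $\omega\le\omega_*(q')$ and $\mu=q/\omega$, so that $\lmin(H_\mu)\gtrsim_\delta q$. Let $\Pi$ project onto the eigenvectors of $L\otimes I_n$ with eigenvalue less than $\omega$. By Proposition \ref{prop:det},
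\[
\E_\eta\norm{\Pi\xh-x}^2\le\frac{S_T}\omega+\frac{\mu S_T+\sigma^2nN(\omega)}{\lmin(H_\mu)}\lesssim_\delta\frac{S_T}\omega+\frac{n\sigma^2N(\omega)}q .
\]
The infimum of the right side over these $\omega$ is at most $S_T/\omega_*(q')+\calD$.

\paragraph{Part 2: the eigenvalue.} Let $b=32nqT$, $\ell''=\log(e+b)$ and $m=\ell''/(32q)$. By Theorem \ref{thm:main}, it suffices to show that $nZ(\lambda,16q)\gtrsim1$ for every $\lambda>48\min\{q,\mu\omega_*(32q)\}$.

If $\lambda>\min\{32q,\mu\omega^\circ(32q)\}$, then transitivity gives $16qw_t\le\lambda$ for all $t$, so $\emptyset$ is a hole. This covers the case $b<1$, in which $\omega^\circ(32q)=0$. We may therefore assume $b\ge1$ and $\lambda>48\mu\Lambda(m)$, so that $m\ge1$.

Let $f\ge0$ attain $\Lambda(m)$. Let $f^1,\dots,f^J$ be its images under $J=\lceil T/(2m)\rceil$ independent uniform automorphisms of $G$. Put $g^i=(f^i-\max_{j\ne i}f^j)_+$, where an empty maximum is zero. These vectors have disjoint supports. A vertex lies in the support of some $f^j$ with $j\ne i$ with probability at most $(J-1)m/T\le1/2$. So $\E\norm{g^i}^2\ge1/2$. Fix a realization with $\sum_i\norm{g^i}^2\ge J/2$. Then at least $J/3$ indices have $\norm{g^i}^2\ge1/4$.

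The map $(u_i)_i\mapsto((u_i-\max_{j\ne i}u_j)_+)_i$ is continuous and piecewise linear, with pieces of norm at most $\sqrt2$. Hence $\sum_i(g^i)^\top Lg^i\le2J\Lambda(m)$, and at most $J/6$ of these terms exceed $12\Lambda(m)$. So at least $J/6$ of the $g^i$ are nonzero with Rayleigh quotient at most $48\Lambda(m)$. Their supports are disjoint holes of size at most $m$, and
\[
nZ(\lambda,16q)\ge\frac{nT}{12m}e^{-\ell''/2}=\frac b{12\sqrt{e+b}\,\log(e+b)}\gtrsim1 .
\]

\paragraph{Part 2: the risk.} It suffices to show that each of the two terms is a lower bound with constant probability. Letting $\mu\downarrow0$ above gives $\omega_C\lesssim\omega_*(32q)$ with probability at least $c$. Proposition \ref{prop:det} then yields the first term.

The following argument for $\calD$ works on any graph. Let $0=\nu_1\le\dots\le\nu_T$ be the eigenvalues of $L$, and put $d_k=\min\{S_T/\nu_k,\,n\sigma^2k/q\}$. Then $\calD\le2\max_kd_k$. To see this, take $\omega=\nu_k$ for the first $k$ with $n\sigma^2k/q>S_T/\nu_k$, or let $\omega\to\infty$ if there is none.

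Fix a maximizing $k$. Let $\varphi_1,\dots,\varphi_{nk}$ be orthonormal eigenvectors for the $nk$ smallest eigenvalues of $L\otimes I_n$. With probability at least $1/2$, $\sum_i\norm{C\varphi_i}^2\le2nkq$. Take $x=a\sum_iu_i\varphi_i$, where $a^2=d_k/(nk)$ and the $u_i$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This $x$ satisfies \eqref{eq:smooth}.

The van Trees inequality \cite{GL} bounds the mean squared error for a scalar parameter below by the reciprocal of the sum of the Fisher informations of the prior and the data. For $u_i$, given the other coefficients, these are $\pi^2$ and $a^2\norm{C\varphi_i}^2/\sigma^2$. By convexity and $a^2\le\sigma^2/q$,
\[
T\calR(C)\ge\sum_i\frac{a^2}{\pi^2+a^2\norm{C\varphi_i}^2/\sigma^2}\ge\frac{d_k}{\pi^2+2}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:path}}
\paragraph{Upper bound.} For an integer $1\le m\le T$, each vertex $t$ lies in a connected set of $m$ vertices. Comparing $f_t$ with the entry of smallest modulus in this set gives $f_t^2\le2\norm f^2/m+2mf^\top Lf$. For $\omega\le1$, take $m=\min\{T,\lfloor\omega^{-1/2}\rfloor\}$. This yields
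\begin{equation}\label{eq:anygraph}
\omega[(L+\omega I)^{-1}]_{tt}\le2/T+4\sqrt\omega ,
\end{equation}
which is trivial for $\omega>1$.

If $|\operatorname{supp}f|\le m<T$, then every vertex is within distance $m$ of a zero of $f$. So $\norm f^2\le m^2f^\top Lf$, and $\Lambda(m)\ge m^{-2}$. For large enough $c'_\delta$, these two bounds give $\omega_*(c_\delta q)\gtrsim_\delta(q/\ell)^2$.

Write $\mu=qh^2$, where $h\ge\ell/q$. Corollary \ref{cor:equal} gives $\lmin(H_\mu)\gtrsim_\delta q$. Since also $H_\mu\succeq\mu L\otimes I_n$, the matrix $H_\mu$ dominates a constant multiple of $q(I+h^2L)\otimes I_n$, with the constant depending only on $\delta$. Proposition \ref{prop:det} and \eqref{eq:anygraph} with $\omega=h^{-2}$ give
\[
\frac1T\E_\eta\norm{\xh-x}^2\lesssim_\delta\frac{h^2S_T}T+\frac{n\sigma^2}q\Big(\frac1T+\frac1h\Big).
\]
The stated choice of $h$ yields \eqref{eq:path}.

\paragraph{Lower bound.} Let $m=\lceil\ell/(32q)\rceil$. Then $m\le\ell/q\le T$ and $16qm\le\ell/2+8$. The path contains at least $T/(2m)$ disjoint intervals of $m$ vertices. Each supports a sine vector with Rayleigh quotient at most $\pi^2/m^2$. Thus
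\[
nZ_0(\pi^2/m^2,16q)\ge\frac{nqT}{2\ell}e^{-\ell/2-8}\gtrsim1 .
\]
So $\omega_C\lesssim(q/\ell)^2$ with constant probability, which gives the first term of \eqref{eq:path}.

Write $s=S_T/T$ and $v=n\sigma^2/q$. On the path, $N(\omega)\ge\max\{1,\min\{T,T\sqrt\omega/\pi\}\}$. Hence $\calD/T\gtrsim v/T+\min\{v,v^{2/3}s^{1/3}\}$. If $v<s$, then $v^{2/3}s^{1/3}$ is dominated by the first term. The lower bound by $\calD$ proved above now gives the remaining terms. \qed

\section{Proof of Theorem \ref{thm:sync}}\label{app:sync}
The first inequality is part 1 of Theorem \ref{thm:main} in dimension $n-1$. For the second, follow Section \ref{sec:lower} with $v_i=(e_i-\one_n/n)/\sqrt{1-1/n}$. Then $\norm{C_tv_i}^2$ is the degree of item $i$ in layer $t$, divided by $2(1-1/n)$. So \eqref{eq:directions} holds. For a hole $A$ and $i\ne i'$,
\[
P:=\Prob(O_{i,A})=\prod_{t\in A}(1-p_t)^{n-1}\ge e^{-4q(A)},\qquad
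\Prob(O_{i,A}\cap O_{i',A})=P^{2-1/(n-1)} .
\]

We claim that $n(n-1)P^{2-1/(n-1)}\le nP+3n^2P^2$. This is clear for $n=2$. For $n\ge3$ and $P\le n^{-2}$, use $P^{1-1/(n-1)}\le\sqrt P\le1/n$. For $n\ge3$ and $P>n^{-2}$, use $P^{-1/(n-1)}\le n^{2/(n-1)}\le3$.

Hence $\E X^2\le2\E X+3(\E X)^2$, and \eqref{eq:second} is at least $\frac1{20}\min\{1,\E X\}$. This proves the second inequality.

The proofs of Corollaries \ref{cor:equal} and \ref{cor:path} use the design only through these two inequalities and $\E[C_t^\top C_t]=qI$, together with $q\le1/2$ for the lower bound on the path. Replacing the dimension $n$ by $n-1\ge n/2$ changes only constants. \qed

\end{document}
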